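# A SQUARE-ROOT TEST FOR THE ABSENCE OF JUMPS IN AUTONOMOUS CONVEX CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

Autonomous convex control problems are studied in which the primal and dual states lie in cones and the marginal value of the state is at least of order $\theta(r)$ at distance $r$ from the boundary. In every dimension $n\ge2$, such a bound rules out jumps of the dual state at interior times if and only if $\int_0^1\theta(r^2)\,dr=\infty$. A symmetric test applies to the primal state, while contact with the boundary obeys different laws.

## INTRODUCTION

A stock which must stay nonnegative may run out, and its shadow price may then jump. Rockafellar [1] gave optimality conditions for autonomous convex problems which allow for this, and for jumps in the stocks too. One of his motives was to cover integrands on an orthant which have no smooth extension. Such integrands usually come from an Inada condition, which makes the marginal value infinite at zero stock. That condition is imposed in the hope of keeping optimal paths interior, as it does in the discrete one-sector model [2]. Does the feature that prevents a smooth extension also do away with the jumps?

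We show that this depends on the rate at which the marginal value grows, and we find the exact test. The rate belonging to the utility $\sqrt x$ makes prices absolutely continuous inside the time interval, whatever the convex technology. The rate belonging to $x^\alpha$ with $\alpha>1/2$ does not. For a Cobb–Douglas utility of stocks, a proper subset of the goods can run out at an interior time exactly when its exponents add up to more than $1/2$. If only a lower bound on the marginal value is known, contact with the boundary is harder to prevent than jumps. Taken over all dimensions, the critical exponent is then $1/3$ when prices are unconstrained, and no power suffices when they are confined to an orthant.

The theory in [1], [3], [4] characterizes optimal arcs of bounded variation without deciding whether their singular parts are present. Known criteria for continuity rest on strict concavity of the Hamiltonian [5], on smooth data with constraints of first order [6], or on the manner in which the trajectory meets the boundary [7]. Logarithmic and stronger barriers, which are infinite on the boundary, keep sufficiently regular states interior even without convexity [8], [9]. The nearest relative of our test is the borderline role of the area integrand among functionals of linear growth, which is established under ellipticity hypotheses [10], [11]. Here the data need not be smooth or strictly convex, and the constraints may have any order.

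Our starting point is classical. The product of the state and price differences along two extremals is monotone in time [12], a fact whose infinitesimal form is used in stability theory [13]. We apply it to an extremal and its own time shift, in the spirit of [14], and keep the terms produced by the singular measures.

Let $L$ and $l$ be proper, lower semicontinuous, convex functions on $R^n\times R^n$. With the time interval normalized to $[-1,1]$, the functional to be minimized is

$$I(q)=l(q(-1),q(1))+\int_{-1}^1L(q(t),\dot q(t))\,dt.\tag{1.1}$$

The dual integrand is $M(z,w)=L^*(w,z)$, and the primal and dual state constraints are given by

$$Q=\operatorname{cl}\{x\mid \exists y,\ L(x,y)<\infty\},\qquad P=\operatorname{cl}\{z\mid \exists w,\ M(z,w)<\infty\}.\tag{1.2}$$

Passing from $L$ to $M$ interchanges $Q$ and $P$, and

$$(w,z)\in\partial L(x,y)\iff(y,x)\in\partial M(z,w).\tag{1.3}$$

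Let $A$ be the space of absolutely continuous arcs and $B$ that of arcs of bounded variation. An arc $q\in B$ is identified with its one-sided limits $q_\pm(t)$, where $q_-(-1)=q(-1)$ and $q_+(1)=q(1)$. Its singular part is the measure $d^sq=dq-\dot q\,dt$. An *optimal arc* is one which minimizes $I$ among the $q\in B$ for which $d^sq$ takes values in the polar $P^\circ$.

## STATEMENT OF THE MAIN RESULTS

By a *problem* we mean a pair $(L,l)$ satisfying the three hypotheses of [1].

ASSUMPTION 1. *$Q$ and $P$ are cones with nonempty interior, and $\operatorname{dom}l\subset Q\times Q$.*

ASSUMPTION 2. *Some $q\in A$ with values in $\operatorname{int}Q$ makes the integral in (1.1) finite.*

ASSUMPTION 3. *The endpoint pairs of the arcs in $A$ making that integral finite form a set whose relative interior meets that of $\operatorname{dom}l$.*

According to [1, Theorem 2], $q$ is then optimal if and only if there is a *dual arc* $p\in B$ with

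(a) $(p(-1),-p(1))\in\partial l(q(-1),q(1))$,

(b) $(\dot p,p)\in\partial L(q,\dot q)$ almost everywhere,

(c) $q_\pm(t)\in Q$ and $p_\pm(t)\in P$ everywhere,

(d) $d^sq$ is $P^\circ$-valued and $d^sp$ is $Q^\circ$-valued,

(e) $q\cdot p$ is absolutely continuous.

Given (c) and (d), condition (e) is equivalent by [1, (3.32)] to

$$p_\pm\cdot d^sq=0,\qquad q_\pm\cdot d^sp=0.\tag{2.1}$$

We call $(q,p)$ an *extremal pair* if (b)–(e) hold. By (1.3), $(p,q)$ is then extremal for $M$.

Except in the dual statements, we suppose $Q\ne R^n$. For $x\in Q$ let $\delta(x)$ be the distance from $x$ to the boundary $\partial Q$. This function is concave and positively homogeneous. The *contact set* of $q$ consists of the $t\in(-1,1)$ at which $q_+(t)$ or $q_-(t)$ lies in $\partial Q$. It is closed in $(-1,1)$, and by (2.1) it carries $d^sp$ there.

Throughout, $\theta$ is a positive, continuous, nonincreasing function on $(0,\infty)$, with $\theta(0)=\theta(0+)=\infty$.

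DEFINITION. *The problem is $\theta$-steep if for every $R$ there is a $K$ such that*

$$\theta(\delta(x))\le K(1+|w|)\quad\text{whenever }(w,z)\in\partial L(x,y),\ |x|\le R,\ |z|\le R.\tag{2.2}$$

*It is dually $\theta$-steep if $P\neq R^n$ and $M$ has this property relative to $P$.*

For instance, let $Q=R^n_+$ and $L(x,y)=L_0(x,y)-\sum x_i^\alpha$, with $0<\alpha<1$ and $L_0$ nonincreasing in $x$. Then (2.2) holds with $\theta(r)=r^{\alpha-1}$. In general we put

$$\Theta(h)=\int_0^h\theta(r^2)\,dr,\qquad U(h)=\int_0^h\theta(r)\,dr.\tag{2.3}$$

If $\Theta$ is finite, so is $U$.

THEOREM 1. *Let $(q,p)$ be an extremal pair of a $\theta$-steep problem. If $\Theta(1)=\infty$, then $p$ is absolutely continuous on $(-1,1)$. If $\Theta(1)<\infty$, then $d^sp$ is carried in $(-1,1)$ by a set of Hausdorff measure zero for the gauge $\Theta$. In a dually $\theta$-steep problem the same conclusions hold for $q$.*

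The converse involves the nonempty compact sets $Z\subset(-1,1)$ with

$$\int_{-1}^1\theta\big(\operatorname{dist}(t,Z)^2\big)\,dt<\infty.\tag{2.4}$$

These are Lebesgue null. A single point qualifies exactly when $\Theta(1)<\infty$.

THEOREM 2. *Let $n\ge2$, and let $Q$ and $P$ be any closed convex cones with nonempty interior. Let $Z$ satisfy (2.4), and let $\nu$ be a finite nonnegative measure on $Z$.*

*If $Q\ne R^n$, there is a $\theta$-steep problem with these cones which has a unique optimal arc, with contact set $Z$, and in which every dual arc has $|d^sp|=\nu$ on $(-1,1)$. Moreover $L(x,y)+U(\delta(x))$ is convex.*

*If $P\ne R^n$, there is a dually $\theta$-steep problem with these cones whose unique optimal arc has $|d^sq|=\nu$.*

Thus for $n\ge 2$ and each pair of cones, *$\theta$-steepness excludes interior jumps of prices if and only if $\Theta(1)=\infty$*. The rate $r^{-1/2}/|\log r|$ near $0$ passes the test, and $r^{-1/2}/|\log r|^2$ fails it. Nothing is asserted about jumps at $t=\pm1$.

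For $\theta(r)=r^{\alpha-1}$ with $1/2<\alpha<1$, Theorem 1 confines $d^sp$ to a set of dimension at most $2\alpha-1$. This bound is attained. The symmetric Cantor set with $2^k$ intervals of length $(2^{-k}(k+1)^{-2})^{1/(2\alpha-1)}$ at stage $k$ satisfies (2.4), and its natural measure vanishes on all sets of smaller dimension.

When the steepness comes from a separate utility term, it governs contact as well.

THEOREM 3. (i) *Suppose that $\theta$ is convex, $U$ is finite, and $L(x,y)+U(\delta(x))$ is convex. Then every nonempty compact subset of the contact set of an optimal arc satisfies (2.4). In particular there is no contact if $\Theta(1)=\infty$.*

(ii) *Let $Q=R^n_+$ and $u(x)=\prod x_i^{\alpha_i}$, where $\alpha_i>0$ and $\sum\alpha_i\le1$. Suppose $L(x,y)+u(x)$ is convex. At each contact time $t$ of an optimal arc, the set $S$ of indices $i$ for which $q_i(t+)q_i(t-)=0$ satisfies $\sum_{i\in S}\alpha_i>1/2$. Conversely, every proper subset $S$ satisfying this inequality occurs in some such problem, with a unique optimal arc and with all dual arcs jumping at that time.*

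For the class in (i), with $n\ge2$, Theorems 2 and 3 determine the compactly supported singular parts completely: a nonzero finite measure occurs as $|d^sp|$ if and only if its support satisfies (2.4). For $\theta(r)=\log(1+1/r)$ these supports are the Beurling–Carleson sets [15].

Steepness alone leads to different thresholds for contact.

THEOREM 4. *Let $\theta(r)=r^{\alpha-1}$, where $-\infty<\alpha<1$.*

(i) *If $\alpha\le1/3$, every optimal arc of a $\theta$-steep problem with $P=R^n$ has empty contact set.*

(ii) *If $\alpha>1/3$, then for some $n$ there is a $\theta$-steep problem with $Q=R^n_+$ and $P=R^n$ whose unique optimal arc has contact set $\{0\}$.*

(iii) *For every $\alpha$ there is such a problem, for some $n$, with $Q=P=R^n_+$.*

In (ii) and (iii) the dimension depends on $\alpha$. We do not determine the critical exponent in a fixed dimension.

## PROOFS

The letters $c,C$ denote positive constants which may change from line to line. For an extremal pair write $\xi(t)=(q(t),\dot q(t))$ and, at times where (b) holds,

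$$D(s,t)=L(\xi(s))-L(\xi(t))-(\dot p(t),p(t))\cdot(\xi(s)-\xi(t))\ge0.\tag{3.1}$$

The function $L(\xi(t))$ is integrable. It is bounded below by an affine function of $\xi(t)$, and above by means of (3.1) with $s$ fixed. Put $G(s,t)=D(s,t)+D(t,s)$, so that

$$G(s,t)=(q(s)-q(t))\cdot(\dot p(s)-\dot p(t))+(p(s)-p(t))\cdot(\dot q(s)-\dot q(t)).\tag{3.2}$$

LEMMA 1. *Let $(q,p)$ be extremal, let $\nu=|d^sp|$, and let $J\subset(-1,1)$ be a compact interval. For all small $h>0$,*

$$\int_JG(t+h,t)\,dt+\int_J\delta(q_-(t+h))\,d\nu(t)\le Ch^2.\tag{3.3}$$

*Proof.* Let $\phi(t)=(q(t+h)-q(t))\cdot(p(t+h)-p(t))$. We use the rule $d(f\cdot g)=g_+\cdot df+f_-\cdot dg$. The absolutely continuous part of $d\phi$ is $G(t+h,t)\,dt$. By (2.1) its singular part is

$$-p_+(t)\cdot d^sq(t+h)-p_+(t+h)\cdot d^sq(t)-q_-(t)\cdot d^sp(t+h)-q_-(t+h)\cdot d^sp(t).$$

All four terms are nonnegative by (c) and (d). Write $d^sp=-\eta\,d\nu$, where $\eta(t)$ is a unit vector in $-Q^\circ$. For $x\in Q$ we have $x-\delta(x)\eta\in Q$, so $\eta\cdot x\ge\delta(x)$. The fourth term is therefore at least $\delta(q_-(t+h))\,d\nu(t)$.

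Now fix interior times $a$ and $b$ to the left and right of $J$ at which $q_+$ and $p_+$ are differentiable. The left side of (3.3) is at most $\phi_+(b)-\phi_+(a)=O(h^2)$. ∎

**Proof of Theorem 1.** By (b) and (2.2), $\theta(\delta(q(t)))$ is integrable. Let $F\subset(-1,1)$ be a compact Lebesgue null set with $\nu(F)>0$, where $\nu=|d^sp|$. By (3.3) and Chebyshev's inequality there is a $k\ge1$ such that, for each small $r>0$, we have $\delta(q_-(t+r))\le k^2r^2$ on a subset of $F$ of measure at least $\nu(F)/2$. Hence

$$\tfrac12\nu(F)\,\theta(k^2r^2)\le\int_F\theta(\delta(q_-(t+r)))\,d\nu(t).$$

Integrate over $0<r<h$, and use Fubini's theorem and $\Theta(kh)\ge\Theta(h)$. This gives

$$\frac{\nu(F)}{2k}\,\Theta(h)\le\Big(\sup_s\nu(F\cap[s-h,s])\Big)\int_{F+[0,h]}\theta(\delta(q(s)))\,ds.\tag{3.4}$$

The right side is finite. If $\Theta(1)=\infty$, no such $F$ can exist, and the singular measure $\nu$ vanishes on $(-1,1)$.

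Suppose $\Theta$ is finite, and let $N$ be the set of $t\in(-1,1)$ where

$$\limsup_{h\to0}\ \nu([t-h,t+h])/\Theta(h)=\infty.$$

If $N$ did not carry $\nu$ in $(-1,1)$, we could choose $F$ and $j$ so that this ratio is at most $j$ for all $t\in F$ and $h<1/j$. The supremum in (3.4) would be at most $j\Theta(h)$. This is impossible, because the integral there tends to $0$ with $h$.

Finally, for any $j$, Vitali's covering lemma gives disjoint intervals $[t_i-h_i,t_i+h_i]$, as short as we like and of $\nu$-measure at least $j\Theta(h_i)$, whose fivefold enlargements cover $N$. Since $\Theta$ is concave, $\sum\Theta(10h_i)\le10\|\nu\|/j$. So $N$ is null for the gauge $\Theta$.

Only (b)–(e) have been used, so the statement about $q$ follows by passing to $M$. ∎

For the converse results we prescribe the arcs first and build the problem around them. Given an extremal pair for $L$, define

$$l(x_0,x_1)=p(-1)\cdot x_0-p(1)\cdot x_1+|x_0-q(-1)|^2+|x_1-q(1)|^2\tag{3.5}$$

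on $Q\times Q$, and $l=\infty$ elsewhere. Then (a) holds. Let $\tilde q=q+v$ be any competing arc of finite cost. The singular part of $d(p\cdot v)$ is $p_+\cdot d^s\tilde q+\tilde q_-\cdot d^sp\le0$. Consequently

$$I(\tilde q)-I(q)\ge|v(-1)|^2+|v(1)|^2+\int_{-1}^1\big[L(\tilde q,\dot{\tilde q})-L(q,\dot q)-\dot p\cdot v-p\cdot\dot v\big]dt,\tag{3.6}$$

where the integrand is nonnegative.

LEMMA 2. *Let $Q\neq R^n$ and $P$ be closed convex cones with nonempty interior, and let $q\in A$ and $p\in B$ satisfy (c)–(e). Let $T$ be a set of full measure on which both are differentiable. For $t\in T$ let $\varphi_t$ be a proper, lower semicontinuous, convex function, infinite outside $Q$, with $\dot p(t)\in\partial\varphi_t(q(t))$. Put $F_t(x,y)=\varphi_t(x)+p(t)\cdot y$ and $\Lambda(t)=F_t(\xi(t))$. Suppose that*

(i) *$\Lambda(s)-F_t(\xi(s))\ge(s-t)^2$ for $s,t\in T$;*

(ii) *$\sup_t\varphi_t(x)<\infty$ for $x\in\operatorname{int}Q$;*

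(iii) *for some $\tau\in T$ and all $z\in\operatorname{int}P$,*
$$k(z)=\sup_{s\in T}\{\varphi_\tau(q(s))+z\cdot\dot q(s)-\Lambda(s)\}<\infty.$$

*Then there is a problem with cones $Q,P$ for which $q$ is the only optimal arc and $p$ is a dual arc. It is $\theta$-steep if, for some $e\in\operatorname{int}Q$,*

$$\varphi_t(x+re)\le\varphi_t(x)+r\,[C-c\,\theta(\delta(x+re))]\qquad(t\in T,\ x\in Q,\ r>0).\tag{3.7}$$

*Proof.* Since $q$ is bounded and differentiable at $t\in T$, there is an $\varepsilon_t\in(0,1]$ with $\varepsilon_t|q(s)-q(t)|^2\le(s-t)^2/2$ for all $s$. Let $L$ be the supremum of the two families of functions

$$F_t(x,y)+\varepsilon_t|x-q(t)|^2\quad(t\in T),\qquad \varphi_\tau(x)+z\cdot y-k(z)-1-|z|^2\quad(z\in\operatorname{int}P).\tag{3.8}$$

This is convex and lower semicontinuous. By (i) and (iii), $L(\xi(s))=\Lambda(s)$. As $L\ge F_s$, condition (b) follows.

By (ii), and because $k$ has an affine minorant, $L$ is finite on $\operatorname{int}Q\times R^n$. Its primal cone is therefore $Q$. Each $z\in\operatorname{int}P$ is the $y$-slope of an affine minorant of $L$. Conversely, $L$ is nonincreasing in $y$ along $P^\circ$, so all such slopes lie in $P$. Thus the dual cone is $P$.

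Take $l$ as in (3.5). Assumptions 1–3 hold, since all linear arcs in $\operatorname{int}Q$ have finite cost. The integrand in (3.6) is at least $\varepsilon_t|v(t)|^2$, so $q$ is the only optimal arc.

For $|x|\le R$ and $r\le1$, the inequality (3.7) passes, with a larger $C$, to all the functions (3.8) and hence to $L$. If $(w,z)\in\partial L(x,y)$, letting $r\to0$ gives $w\cdot e\le C-c\,\theta(\delta(x))$. This implies (2.2). ∎

**Proof of Theorem 2.** Suppose $Q\ne R^n$. Since $n\ge2$, $Q$ has a nonzero boundary point. An interior point close to it has a nonzero nearest boundary point $b$, and by scaling we can take $|b|=1$. Some ball in $Q$ touches $\partial Q$ at $b$. Its inner unit normal $\eta$ there satisfies $\eta\in-Q^\circ$ and $\eta\cdot b=0$. For some $\bar r>0$ we then have

$$\delta(\lambda b+r\eta)=r\qquad(\lambda\ge1,\ 0\le r\le\bar r).$$

Since $\delta(x)\le\eta\cdot x$ on $Q$, the vector $\theta(r)\eta$ is a supergradient of $u=U\circ\delta$ at these points when $r>0$.

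Let $\rho(t)=\operatorname{dist}(t,Z)$. Define $f(t)=(t-a)^2(a'-t)^2/(a'-a)^2$ on each bounded component $(a,a')$ of $R\setminus Z$, and $f=\rho^2$ elsewhere. Then $\dot f$ is Lipschitz and $\rho^2/4\le f\le\rho^2$. Multiply $f$ by a small constant so that $|\ddot f|\le1$ and $f\le\bar r$ on $[-1,1]$.

The function $w(t)=\theta(f(t))\eta$ is integrable. This follows from (2.4), interval by interval, because $\int_0^h\theta(c^2r^2)\,dr\le\Theta(h)/c$ for $c\le1$. Define the nondecreasing function $m(t)=\int_{-1}^tw\cdot\eta\,dr+\nu([-1,t])$, and put

$$q(t)=(2+t)b+f(t)\eta,\qquad dp=[(m(t)+2t)b-w(t)]\,dt-\eta\,d\nu.\tag{3.9}$$

Choose the constant of integration so that $p$ stays in $\operatorname{int}P$. Conditions (c), (d) and (2.1) hold, and the contact set is $Z$. Also $p\cdot\eta=\pi-m$ for a constant $\pi$.

For $t\in T=(-1,1)\setminus Z$ and $x\in Q$ let

$$\varphi_t(x)=-u(x)+(m(t)+2t)\,b\cdot x+a_t.$$

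Choose the constants $a_t$ so that

$$\Lambda(t)=-u(q(t))+\pi\dot f(t)+\int_0^t\big[m(r)+2r-m(r)\ddot f(r)\big]dr.$$

They are bounded, and direct substitution gives

$$\Lambda(s)-F_t(\xi(s))=\int_t^s\big[2(r-t)+(m(r)-m(t))(1-\ddot f(r))\big]dr\ge(s-t)^2.$$

Conditions (ii) and (iii) of Lemma 2 hold by boundedness. Inequality (3.7) holds for any $e\in\operatorname{int}Q$, since $\delta(x+re)\ge\delta(x)+r\delta(e)$. The lemma furnishes the problem, and $L+u$ is convex by (3.8).

To identify the dual arcs, fix $s\in T$. For small $v\in R^n$, (3.8) gives

$$L(q(s),\dot q(s)+v)-\Lambda(s)\le\sup_{t\in T}\big[p(t)\cdot v-\tfrac12(s-t)^2\big]=p(s)\cdot v+o(|v|),$$

because $p$ is bounded and continuous at $s$. Thus

$$\partial_yL(q(s),\dot q(s))=\{p(s)\}\qquad(s\in T).\tag{3.10}$$

Every dual arc therefore agrees with $p$ on $(-1,1)$. This proves the first assertion.

For the second, carry out the construction with the cones interchanged, and take the resulting $M$ as the integrand. It is dually $\theta$-steep and has the extremal pair $(p,q)$. The quadratic term in $x$ in (3.8) makes $M(p(\tau),0)$ finite, so a constant arc satisfies Assumption 2. Form $l$ from $(p,q)$ as in (3.5). Assumption 3 holds because the endpoint pair of that constant arc is interior to $\operatorname{dom}l$.

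By (3.6), $p$ is optimal, and any optimal $\tilde p$ has the same endpoints and satisfies $(\dot q,q)\in\partial M(\tilde p,\dot{\tilde p})$ almost everywhere. By (1.3) and (3.10), $\tilde p=p$. ∎

**Proof of Theorem 3.** Let $u$ be finite and concave on $Q$, with $L+u$ convex. Apply this convexity on the segment from $\xi(t)$ to a point $\xi'=(x',y')$ of $\operatorname{dom}L$, and differentiate at $\xi(t)$. In terms of the directional derivative of $u$, this yields

$$L(\xi')-L(\xi(t))-(\dot p(t),p(t))\cdot(\xi'-\xi(t))\ \ge\ u(q(t))+u'(q(t);x'-q(t))-u(x').\tag{3.11}$$

Every $x'\in\operatorname{int}Q$ admits such a $y'$. For fixed $x'\in\operatorname{int}Q$, therefore, $u'(q(t);x'-q(t))$ has an integrable majorant.

In case (i) take $u=U\circ\delta$ and $r(t)=\delta(q(t))$. By concavity of $\delta$,

$$u'(x;x'-x)\ge\theta(\delta(x))(\delta(x')-\delta(x)).$$

Use (3.11) first with $\delta(x')\ge1+\sup r$. Then use it with $\xi'=\xi(s)$, and add the inequality with $s$ and $t$ interchanged. On any compact interval $J\subset(-1,1)$ we obtain

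$$\int_J\theta(r(t))\,dt<\infty,\qquad G(s,t)\ge c\,|r(s)-r(t)|\,|\theta(r(s))-\theta(r(t))|.\tag{3.12}$$

Define $\psi\ge0$ by $\psi(0)=0$ and

$$\psi(r)^2=U(r)-r\theta(r)=\int_0^rh\,|\theta'(h)|\,dh.$$

As $|\theta'|$ is nonincreasing, $\psi(r)^2\ge r^2|\theta'(r)|/2$, and so $(\psi')^2\le|\theta'|$. The Cauchy–Schwarz inequality and (3.12) show that $v(t)=\psi(r(t))$ satisfies $|v(s)-v(t)|^2\le CG(s,t)$. By Lemma 1 its difference quotients are bounded in $L^2$. Thus $v\in H^1(J)$, and its continuous representative vanishes wherever $r(t+)$ or $r(t-)$ does.

Let $Z\subset\operatorname{int}J$ be a nonempty compact set of such times, and let $\rho(t)=\operatorname{dist}(t,Z)$. The set $Z$ is null by (3.12). Hardy's inequality on the components of $J\setminus Z$ gives $\int_Jv^2/\rho^2\le4\int_J\dot v^2$. Concavity of $U$ gives $h\theta(h)\le U(h)\le\psi(r)^2+h\theta(r)$ for $h,r>0$. Taking $h=\rho(t)^2$, we get

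$$\theta(\rho(t)^2)\le v(t)^2/\rho(t)^2+\theta(r(t)).$$

The right side is integrable on $J$, which proves (2.4).

In case (ii) let $\beta=\sum_S\alpha_i$, and let $Z$ consist of the given contact time. We may suppose $\beta<1$. Write $u=g^\beta k^{1-\beta}$, where

$$g(x)=\prod_{i\in S}x_i^{\alpha_i/\beta},\qquad k(x)=\prod_{i\notin S}x_i^{\alpha_i/(1-\beta)}.$$

Both functions are concave, and $k(q(t))$ lies between positive constants on a small interval $J$ around $Z$. Set $U(r)=r^\beta$, $\theta=U'$ and $r=g/k$.

Adding $h$ to each coordinate in $S$ increases $g$ by at least $h$. Hence $u'(x;x'-x)\ge\theta(r(x))$ when all coordinates of $x'-x$ exceed $1$. Also, concavity of $g$ and $k$ gives

$$u(x)+u'(x;x'-x)-u(x')\ge k(x')\big[U(r)+\theta(r)(r'-r)-U(r')\big],$$

where $r=r(x)>0$ and $r'=r(x')$. So (3.11) yields (3.12) for the function $r(q(t))$. The preceding argument shows that a single point satisfies (2.4), which means $\beta>1/2$.

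For the converse, let $\eta$ and $b$ be the normalized indicator vectors of $S$ and its complement. Repeat the construction from (3.9) through (3.10) with the present $u$, with $f(t)=t^2/2$ and $w(t)=\nabla u(q(t))$, and with $\nu$ the unit mass at $0$. Apart from (3.7), which is not needed here, that construction requires of $w$ only that it be an integrable supergradient, continuous off $Z$, with $w\cdot\eta\ge0$. This is so, since $w\ge0$ and $|w(t)|\le C|t|^{2\beta-2}$. ∎

**Proof of Theorem 4(i).** It suffices to treat $\alpha=1/3$. Since $P=R^n$, we have $q\in A$. Moreover every $z\in R^n$ is the $y$-slope of an affine minorant of $L$, so for every $k$,

$$L(x,y)\ge k|y|-C_k(1+|x|).\tag{3.13}$$

We first bound $\dot q$ by the familiar route of conservation of energy. Let $H=p\cdot\dot q-L(\xi)$. Inequality (3.1) reads $H(s)-H(t)\le\Gamma(s,t)$, where

$$\Gamma(s,t)=(p(s)-p(t))\cdot\dot q(s)-\dot p(t)\cdot(q(s)-q(t)).\tag{3.14}$$

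Put $s=t+h$ and integrate against a smooth $\zeta\ge0$ with compact support in $(-1,1)$. By (c), (d) and (2.1), replacing $\dot p\,dt$ by $dp$ can only increase the right side. Hence

$$\int\zeta(t)[H(t+h)-H(t)]\,dt\le\iint_{t<s<t+h}[\zeta(s-h)-\zeta(t)]\,\dot q(s)\cdot dp(t)\,ds=o(h).$$

The last estimate holds because the bracket is $O(h)$ and $\sup_t\int_t^{t+h}|\dot q|\to0$. The same argument applies with $s=t-h$. Thus $H$ is constant almost everywhere, and (3.13) shows that $\dot q$ is bounded.

Next let $0<\varepsilon\le1$ and $\lambda=1+D(s,t)/\varepsilon$. Consider the function

$$L(x,y)-\dot p(t)\cdot x-p(t)\cdot y+\lambda|x-q(s)|.$$

The sum of the first three terms is least at $\xi(t)$, and exceeds that least value by $D(s,t)$ at $\xi(s)$. In view of (3.13), the whole function attains its minimum at some $(x,y)$ with $|x-q(s)|\le\varepsilon$. There $(w,p(t))\in\partial L(x,y)$ for some $w$ with $|w-\dot p(t)|\le\lambda$. By (2.2),

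$$(\delta(q(s))+\varepsilon)^{-2/3}\le K\big(2+|\dot p(t)|+G(s,t)/\varepsilon\big).$$

Suppose $\tau$ is a contact time. Then $\delta(q(s))\le C\varepsilon$ for $\tau<s<\tau+\varepsilon$. Average over these $s$ and over $s<t<s+h$. By Lemma 1,

$$c\,\varepsilon^{-2/3}\le2+\frac1h\int_\tau^{\tau+\varepsilon+h}|\dot p|\,dt+C\frac{h^2}{\varepsilon^2}.$$

Take $h=\kappa\varepsilon^{2/3}$, multiply by $\varepsilon^{2/3}$, and let $\varepsilon\to0$. We get $c\le C\kappa^2$ for every $\kappa>0$, a contradiction. ∎

For the remaining examples we need arcs for which $\Gamma(s,t)$ is large when $s$ is much closer to $0$ than $t$ is. The expression (3.14) is additive over coordinates, so we assemble them from pieces.

Fix $0<\sigma\le1$ and let $\lambda(t)=|t|^{\sigma-1}$. A *block* is a pair of absolutely continuous arcs in $R^4$ with

$$\dot q=\lambda\,(g|g|,\ g,\ |g|,\ -1),\qquad\dot p=\mu\,(-1,\ |g|,\ g,\ g|g|).\tag{3.15}$$

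Here $g$ is odd, $g(t)>0$ for $t>0$, $|g|\le1/8$, and $g(t)\to0$ as $t\to0$. The function $\mu\ge0$ is integrable, and bounded outside each neighborhood of $0$. Both are continuous off a countable set, which we discard together with $0$. For $0<\kappa\le1$ put

$$\Omega(s,t)=(s-t)^2\max(|s|,|t|)^{\kappa-1}\ \ge\ (s-t)^2.$$

LEMMA 3. *Let $a>1$, $\beta>0$ and $\beta+a\sigma>2$. There exist $\kappa$ and a finite family of blocks with $\sum\mu(t)\ge|t|^{\beta-1}$ such that, for every $\varepsilon>0$, each block satisfies $g(t)^2\ge c|t|^\varepsilon$, and the family as a whole satisfies*

$$\Gamma(s,t)\ge-C\,\Omega(s,t)+c\,|s|^{\sigma-1}|t|^{\beta+\varepsilon}\,\mathbf 1\{|s|\le(|t|/3)^a\}.\tag{3.16}$$

*Proof.* Choose an integer $m\ge3$ and a $\kappa$ so that $\omega=a^{1/m}$ satisfies $\beta+\sigma\omega^{m-2}\ge2+\kappa$. Then choose an integer $N>m$ with $\beta\omega^{N-m}\ge3$. Let $r_0=1$ and $r_j=3^{-\omega^j}$ for $j\ge1$. The ratios $r_{j+1}/r_j$ are bounded by a constant less than $1$.

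There is one block for each $i=0,\dots,N-1$. Its *zones* are the sets

$$r_{j+m}<|t|\le r_{j+m-N}\qquad(j=i,\ i+N,\ i+2N,\dots),$$

with the upper limit read as $1$ when $j=i$. On zone $j$ let $|g|=2^{-j-3}$. Let $\mu(t)=|t|^{\beta-1}$ on the part $r_{j+2}<|t|\le r_j$ of this zone, and $\mu=0$ on the rest. The bound on $\sum\mu$ is immediate. The bound on $g^2$ holds because $r_j$ decreases doubly exponentially.

In one block, (3.15) gives $\dot q(s)\cdot\dot p(t)=-\lambda(s)\mu(t)k(s,t)$, where

$$k(s,t)=(g(s)-g(t))\,(|g(s)|-|g(t)|).$$

This kernel is symmetric and bounded by $1$. It vanishes when $s$ and $t$ are in the same zone. Otherwise it has the sign of whichever argument is farther from $0$. The contribution of the block to $\Gamma(s,t)$ is

$$\mu(t)\int_t^s\lambda(r)k(r,t)\,dr+\lambda(s)\int_s^t\mu(r)k(r,s)\,dr.\tag{3.17}$$

In the first term, points $r$ in zones farther out than that of $t$ contribute nonnegatively, since there $r$ has the sign of $s-t$. A negative contribution requires $r_{j+2}<|t|\le r_j$ for one of the indices $j$ of the block, and can come only from $|r|\le r_{j+m}$. In that event $|s-t|\ge c|t|$, and its size is at most

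$$C|t|^{\beta-1}r_{j+m}^\sigma\le C|t|^{\beta-1+\sigma\omega^{m-2}}\le C|t|^{1+\kappa}\le C\,\Omega(s,t).$$

Likewise, if $s$ lies in zone $j$, a negative contribution to the second term can come only from $|r|\le r_{j+N}$. In that event $|s-t|\ge c|s|$, and its size is at most

$$C|s|^{\sigma-1}r_{j+N}^\beta\le C|s|^{\sigma-1+\beta\omega^{N-m}}\le Cs^2\le C\,\Omega(s,t).$$

Finally suppose $|s|\le(|t|/3)^a$, and take $j$ with $r_{j+1}<|t|\le r_j$. Then $|s|\le r_{j+m}$. In the block with $i\equiv j\pmod N$, the second integral in (3.17) includes all $r$ of the same sign as $t$ with $r_{j+2}<|r|<|t|$. There $|k(r,s)|\ge g(t)^2/4$. These points contribute at least $c\,\lambda(s)g(t)^2|t|^\beta$, and (3.16) follows. ∎

**Proof of Theorem 4(ii) and (iii).** Let $\gamma=1-\alpha$. Take $\sigma=1$ in case (ii) and a small $\sigma<1$ in case (iii), so that in either case $3\sigma\gamma<1+\sigma$. By taking $a$ slightly below $1/(\sigma\gamma)$, and then $\sigma'$ slightly above $\sigma$, we can find $\beta$ with

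$$a>1,\qquad\beta_0:=1-a\sigma'\gamma>0,\qquad\max(0,\,2-a\sigma)<\beta<a(1-\sigma'\gamma).\tag{3.18}$$

Apply Lemma 3 twice, with the parameters $(a,\beta)$ and $(2/\sigma,\beta_0)$, and keep the smaller $\kappa$. Form $(q,p)$ from all the resulting blocks and one further coordinate, in which

$$q_n(t)=2+t,\qquad p_n(t)=K|t|^{1+\kappa}.$$

This coordinate contributes $p_n(s)-p_n(t)-\dot p_n(t)(s-t)\ge cK\,\Omega(s,t)$ to $\Gamma$. For large $K$ we therefore have

$$\Gamma(s,t)\ge(s-t)^2+c\,|s|^{\sigma-1}|t|^{a(1-\sigma'\gamma)}\,\mathbf 1\{|s|\le(|t|/3)^a\}.\tag{3.19}$$

In each block take $q(0)=(0,C,C,C)$ and $p(0)=(C,C,C,0)$, with $C$ large. Then $p\ge0$, and the last three coordinates of $q$ in the block exceed $1$. The first is $\int_0^{|t|}\lambda g^2\,dr$. For $Q=R^n_+$ we have $\delta(x)=\min x_i$, so the contact set is $\{0\}$ and

$$\delta(q(t))\ge c_0|t|^{\sigma'}\tag{3.20}$$

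for some $c_0>0$. With $e=(1,\dots,1)$, each block contributes at most $-\mu/2$ to $\dot p\cdot e$. The second family thus ensures

$$\dot p(t)\cdot e\le C-\tfrac12|t|^{\beta_0-1}.\tag{3.21}$$

Now put $h_t=c_0(|t|/3)^{a\sigma'}$, and for $x\in Q$ define

$$\varphi_t(x)=\dot p(t)\cdot(x-q(t))+\varepsilon_0\,b_t(\delta(x)),\qquad b_t(r)=\int_{\min(r,h_t)}^{h_t}h^{-\gamma}\,dh.$$

Since $b_t$ is convex and nonincreasing, $\varphi_t$ is convex. By (3.20), $b_t(\delta(q(s)))$ vanishes unless $|s|<(|t|/3)^a$. In particular it vanishes for $s=t$, so $\dot p(t)\in\partial\varphi_t(q(t))$ and $\Lambda=p\cdot\dot q$. We check the remaining hypotheses of Lemma 2.

For (i), let $\chi=(1-\sigma)/\sigma'$. Then $\sigma'(1+\chi-\gamma)\ge1-\sigma'\gamma>0$. Hence, for $r=\delta(q(s))$,

$$b_t(r)\le r^{-\chi}\int_0^{h_t}h^{\chi-\gamma}\,dh\le C|s|^{\sigma-1}|t|^{a(1-\sigma'\gamma)}.\tag{3.22}$$

Since $\Lambda(s)-F_t(\xi(s))=\Gamma(s,t)-\varepsilon_0b_t(r)$, condition (i) follows from (3.19) once $\varepsilon_0>0$ is small.

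For (ii), fix $x\in\operatorname{int}Q$. The term $b_t(\delta(x))$ is bounded in $t$. As $t\to0$, each block contributes $\mu(t)(-x^1+o(1))$ to $\varphi_t(x)$, where $x^1>0$ is the first coordinate of $x$ in that block. So $\varphi_t(x)$ is bounded above.

For (iii) we must bound $\varphi_\tau(q(s))+(z-p(s))\cdot\dot q(s)$ from above. When $\sigma=1$, everything is bounded for each $z\in R^n$, and we take $P=R^n$. When $\sigma<1$, we take $P=R^n_+$ and $z\in\operatorname{int}P$. As $s\to0$, each block contributes $\lambda(s)(-z^4+o(1))$ to the second term, where $z^4>0$ is the fourth coordinate of $z$ in that block. The first term is $o(\lambda(s))$, by the first inequality of (3.22) with a slightly smaller $\chi$. The sum is again bounded above.

It remains to verify (3.7). We have $\delta(x+re)=\delta(x)+r$. At a point where $\delta=h$, the derivative of $\varphi_t$ in the direction $e$ is

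$$\dot p(t)\cdot e-\varepsilon_0h^{-\gamma}\,\mathbf 1\{h<h_t\}.$$

For $h\ge h_t$ we have $h^{-\gamma}\le C|t|^{\beta_0-1}$, by the definition of $\beta_0$. In view of (3.21), the derivative is at most $C-ch^{-\gamma}$ for every $h>0$, and integration gives (3.7). Lemma 2 now supplies the required problems. ∎

## REFERENCES

[1] Rockafellar R.T., Optimality conditions for convex control problems with nonnegative states and the possibility of jumps, in: O. Moeschlin and D. Pallaschke (eds.), Game Theory and Mathematical Economics (North-Holland, 1981).

[2] Aliprantis C.D., Camera G. and Ruscitti F., Interior optima and the Inada conditions, Krannert Working Paper 1198 (Purdue University, 2007).

[3] Rockafellar R.T., Dual problems of Lagrange for arcs of bounded variation, in: Calculus of Variations and Control Theory (Academic Press, 1976), 155-192.

[4] Pennanen T. and Perkkiö A.-P., Duality in convex problems of Bolza over functions of bounded variation, SIAM J. Control Optim. 52 (2014); arXiv:1309.2121.

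[5] Arrow K.J. and Kurz M., Public Investment, the Rate of Return, and Optimal Fiscal Policy (Johns Hopkins Press, 1970).

[6] Hager W.W., Lipschitz continuity for constrained processes, SIAM J. Control Optim. 17 (1979), 321-338.

[7] Arutyunov A.V., Karamzin D.Yu. and Pereira F.L., Conditions for the absence of jumps of the solution to the adjoint system of the maximum principle for optimal control problems with state constraints, Trudy Inst. Mat. Mekh. UrO RAN 20, no. 4 (2014), 29-37.

[8] Malisani P., Interior point methods in optimal control, arXiv:2309.01425.

[9] Azmi B. and De Marchi A., Interior-point proximal methods for nonsmooth optimization in Hilbert spaces with cone-ordered constraints, arXiv:2609.13813.

[10] Bildhauer M., Convex Variational Problems, Lecture Notes in Math. 1818 (Springer-Verlag, 2003).

[11] Gmeineder F., The sharp ellipticity threshold for $W^{1,1}$-regularity, arXiv:2609.29826.

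[12] Rockafellar R.T., Generalized Hamiltonian equations for convex problems of Lagrange, Pacific J. Math. 33 (1970), 411-427.

[13] Brock W.A. and Scheinkman J.A., Global asymptotic stability of optimal control systems with applications to the theory of economic growth, J. Econ. Theory 12 (1976), 164-190.

[14] Santambrogio F., Regularity via duality in calculus of variations and degenerate elliptic PDEs, J. Math. Anal. Appl. 457 (2018), 1649-1674.

[15] Carleson L., Sets of uniqueness for functions regular in the unit circle, Acta Math. 87 (1952), 325-345.
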